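\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,algorithmic,algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\Out}{\operatorname{Out}}
\newcommand{\pr}{\operatorname{pr}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Universal consistency of averaged predictions for constant step size logistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) with a constant step size is a one-pass method for logistic regression whose iterates generally do not converge. Babichev and Bach proposed averaging its predicted probabilities, and argued that with a universal kernel this always recovers the true class probabilities. Their argument assumes a stationary distribution, which need not exist. I prove their claim for logistic regression, for every data distribution, any finite number of classes, and every step size up to the usual stability threshold. The proof pairs the norm identity of the perceptron with a reverse inequality obtained by coupling two runs.
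\end{abstract}

\section{Introduction}
Logistic regression turns linear scores into class probabilities, and stochastic gradient descent (SGD) fits the scores one example at a time. With a universal kernel, SGD approaches the best possible risk provided the step size tends to zero at a suitable rate, either over time or with the sample size \cite{Ying,Lin}. A constant step size is simpler, but it leaves the iterates fluctuating. For least squares, averaging the iterates repairs this, even in infinite dimension \cite{DB}. For other losses, including the logistic loss, the averaged iterate generally keeps a bias of the order of the step size \cite{DDB}.

Babichev and Bach \cite{BB} proposed averaging the predictions instead of the iterates, and claimed that for infinite-dimensional models the result always converges to the optimal predictions. Their reasoning is that the iterates form a Markov chain, the mean gradient vanishes under its stationary distribution, and a universal kernel then forces the mean prediction to be correct. However, the results they invoke for the existence of that distribution concern strongly convex problems in finite dimension \cite{DDB}. Lemma \ref{lem:none} below shows that with a Gaussian kernel there is no stationary distribution even for a noisy threshold on an interval. What survives is moment matching, of the kind known for the perceptron \cite{Gelfand}. This gives only weak convergence, which does not control the risk: predictions that alternate between $0$ and $1$ on ever finer stripes can converge weakly to $0.9$. To my knowledge, whether averaged predictions are universally consistent has remained open.

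In this paper I show that they are. For every distribution of the data, and every constant step size up to $2$ divided by the smoothness bound for the loss on one example, the averaged predictions converge in $L^2$ to the true class probabilities, almost surely. The classification error converges to the Bayes error, and the expected log loss converges to its minimum. No regularization is used. The class probabilities may be discontinuous, and they may equal or approach $0$ and $1$.

\section{Constant step size logistic regression}
Let $C$ be a finite set of classes, $\Delta\subset\R^C$ the probability simplex, and $e_c$ its vertices. On $\R^C$, write $|\cdot|$ for the $\ell_1$ norm and $\pi(z)_c=e^{z_c}/\sum_{c'}e^{z_{c'}}$ for the softmax. Let $h(p)=-\sum_c p_c\log p_c$. The pairs $(X,Y),(X_0,Y_0),(X_1,Y_1),\dots$ are i.i.d.\ in $\X\times C$, where $\X$ is any measurable space. Let $\mu$ be the law of $X$ and $\eta(x)\in\Delta$ the law of $Y$ given $X=x$.

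Let $\phi:\X\times C\to H$ be a measurable feature function into a separable Hilbert space. For $w\in H$ and $g\in\R^C$, put
\[
w(x)=\big(\ip{w}{\phi(x,c)}\big)_{c\in C},\qquad \Phi_xg=\sum_c g_c\,\phi(x,c),
\]
so that $\ip{w}{\Phi_xg}=g\cdot w(x)$. Algorithm \ref{alg:sgd} is the estimator of \cite{BB}, written for several classes. Its update is that of the multiclass perceptron \cite{Collins}, with a softmax in place of the maximum.

\begin{algorithm}
\caption{Constant step size SGD with averaged predictions}
\label{alg:sgd}
\begin{algorithmic}
\STATE $w_0\leftarrow 0$
\FOR{$t=0,\dots,n-1$}
\STATE $p_t(\cdot)\leftarrow\pi(w_t(\cdot))$
\STATE $w_{t+1}\leftarrow w_t+\gamma\,\Phi_{X_t}\big(e_{Y_t}-p_t(X_t)\big)$
\ENDFOR
\STATE output $\bar p_n=\frac1n\sum_{t<n}p_t$
\end{algorithmic}
\end{algorithm}

Say $\phi$ has \textbf{radius at most $R$} if $\|\phi(x,c)-\phi(x,c')\|\le R$ for all $x,c,c'$. The loss on one example is then $R^2/4$-smooth, so the usual stability condition is $\gamma\le 8/R^2$. Say $\phi$ is \textbf{rich} if every bounded measurable $g:\X\to\R^C$ with $\sum_cg_c=0$ and $\int\Phi_xg(x)\,d\mu=0$ vanishes $\mu$-almost everywhere (a.e.). For example, let $\ip{\phi(x,c)}{\phi(x',c')}$ be $k(x,x')$ when $c=c'$ and $0$ otherwise, where $k$ is a Gaussian or Laplace kernel on $\R^d$ of any fixed bandwidth. Then $R=\sqrt2$, and $\phi$ is rich for every $\mu$, because these kernels embed finite signed measures injectively \cite{SFL}.

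\begin{lemma}
\label{lem:none}
Let $\X=\R^d$ and let $\phi$ be rich, continuous and of finite radius. If the chain $(w_t)$ has a stationary distribution on $H$, then $\eta$ agrees a.e.\ with a continuous function.
\end{lemma}
\begin{proof}
Draw $w_0$ from that distribution. For $v\in H$, the variables $\ip{w_0}{v}$ and $\ip{w_1}{v}$ have the same law and a bounded difference. Clipping both to $[-L,L]$ and letting $L\to\infty$ shows that the difference has mean zero. So $\int\Phi_x(\eta(x)-\E\pi(w_0(x)))\,d\mu=0$. By richness $\eta(x)=\E\pi(w_0(x))$ a.e., and the right side is continuous by dominated convergence.
\end{proof}

Thus if $X$ is uniform on $[-1,1]$ and $Y$ is its sign, flipped with probability $0.1$, the Gaussian kernel gives no stationary distribution for any step size.

From here on, $\phi$ is rich and $0<\gamma\le8/R^2$. Three normalizations preserve the predictions and richness. First, subtract $\phi(x,c_0)$ from every $\phi(x,c)$, for a fixed class $c_0$, so that $\phi$ is bounded. Second, multiply $\phi$ by $\sqrt\gamma$, so that $\gamma=1$ and $R^2\le8$. Third, replace $x$ by the tuple $((\phi(x,c))_c,\eta(x))\in H^C\times\Delta$, so that $\X$ is a complete separable metric space on which $\phi$ and $\eta$ are continuous. Since $\|\Phi_xg\|\le R|g|/2$ when $\sum_cg_c=0$, we now have
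\begin{equation}
\label{eq:radius}
\|\Phi_xg\|^2\le 2|g|^2\qquad\text{whenever }\textstyle\sum_cg_c=0 .
\end{equation}

\section{The profile chain}
The weights may have no limiting distribution, so I follow the joint law of input and prediction instead. A \textbf{profile} is a probability measure $\nu$ on $\X\times\Delta$ with first marginal $\mu$. Profiles are Young measures \cite{Evans}: the prediction need not be a function of $x$, which lets a profile record infinitely fine oscillation. By Prokhorov's theorem, they form a compact metrizable space under weak convergence.

For $p\in\Delta$ and $z\in\R^C$, let $p\oplus z\in\Delta$ have coordinates proportional to $p_ce^{z_c}$. For $v\in H$, let $\nu\oplus v$ be the image of $\nu$ under $(x,p)\mapsto(x,p\oplus v(x))$. Both operations are jointly continuous. Algorithm \ref{alg:profile} defines the \textbf{profile chain}.

\begin{algorithm}
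\caption{Profile chain started at $\nu$}
\label{alg:profile}
\begin{algorithmic}
\STATE $D_0\leftarrow0$
\FOR{$t=0,1,\dots$}
\STATE the current state is $\nu\oplus D_t$
\STATE draw a fresh $(X_t,Q_t)\sim\nu$ and $Y_t\sim\eta(X_t)$
\STATE $D_{t+1}\leftarrow D_t+\Phi_{X_t}\big(e_{Y_t}-Q_t\oplus D_t(X_t)\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Given the past, $(X_t,Q_t\oplus D_t(X_t))$ has law $\nu\oplus D_t$, so the states form a Markov chain. By the continuity of $\oplus$, $\phi$ and $\eta$, it is Feller: its transition operator preserves continuous functions. If $\nu_t$ is the image of $\mu$ under $x\mapsto(x,p_t(x))$ in Algorithm \ref{alg:sgd}, then $(\nu_t)$ is a run of this chain. Define
\begin{align*}
m(\nu)&=\int\sum_y\eta_y(x)\,\|\Phi_x(e_y-p)\|^2\,d\nu,\\
\Psi_L(\nu)&=\int\Big[\sum_y\eta_y(x)\min\{L,-\log p_y\}-h(p)\Big]d\nu,\\
\Err_r(\nu)&=\E\int\Big|\frac1r\sum_{t<r}p\oplus D_t(x)-\eta(x)\Big|^2d\nu,\\
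\Out(\nu)&=\int\sum_{c\,:\,\eta_c(x)=0}p_c\,d\nu,
\end{align*}
and let $\Psi=\sup_L\Psi_L$. The four displayed functions are continuous. The first three integrate bounded continuous functions against $\nu$ or $\nu^{\otimes(r+1)}$. The fourth is a uniform limit of such integrals, because indicators can be approximated in $L^1(\mu)$ by bounded continuous functions.

Call a distribution $\Pi$ on profiles \textbf{admissible} if it is invariant for the chain and $\int\Out\,d\Pi=0$. The admissible distributions form a compact set. I will use the following standard facts; see \cite{BH}. The Hilbert-valued statement follows from the scalar one by taking coordinates.

\begin{theorem}
\label{thm:ergodic}
Every invariant distribution of a Feller chain on a compact metric space is a mixture of ergodic invariant distributions. If the chain starts from an ergodic one, then the time averages of any bounded measurable function of the state, with values in a separable Hilbert space, converge in mean square to its expectation.
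\end{theorem}

Let $\Pi_n=\frac1n\sum_{t<n}\delta_{\nu_t}$. The next lemma transfers what we know about Algorithm \ref{alg:sgd} to the limit points of $\Pi_n$. The invariance argument is Breiman's \cite{Breiman}, and the norm calculation is the one behind the perceptron mistake bound \cite{Novikoff}.

\begin{lemma}
\label{lem:limit}
Almost surely, whenever $\Pi_n\to\Pi$ along a subsequence, $\Pi$ is admissible, $\int(\Psi-m/2)\,d\Pi\le0$, and along that subsequence
\[
\limsup_n\int|\bar p_n-\eta|^2d\mu\le\int\Err_r\,d\Pi\qquad\text{for every }r .
\]
\end{lemma}
\begin{proof}
Let $\mathcal F_t$ be generated by the first $t$ examples. If the variables $U_t$ are uniformly bounded and $U_t$ is $\mathcal F_{t+r}$-measurable for a fixed $r$, then
\begin{equation}
\label{eq:slln}
\frac1n\sum_{t<n}\big(U_t-\E[U_t\mid\mathcal F_t]\big)\to0\quad\text{almost surely},
\end{equation}
since the sum splits into $r$ martingales with bounded increments. I apply (\ref{eq:slln}) countably many times. Taking $U_t=F(\nu_{t+1})$, for $F$ in a countable dense set of continuous functions, and using the Feller property shows that $\Pi$ is invariant.

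Write $\ell_t=-\log p_t(X_t)_{Y_t}$ and $h_t=h(p_t(X_t))$. The vectors $w_t(X_t)$ and $\log p_t(X_t)$ differ by a constant vector, so $\ip{w_t}{w_{t+1}-w_t}=h_t-\ell_t$. Hence
\begin{equation}
\label{eq:norm}
0\le\|w_n\|^2=\sum_{t<n}\big(\|w_{t+1}-w_t\|^2+2h_t-2\ell_t\big).
\end{equation}
Replacing $\ell_t$ by $\min\{L,\ell_t\}$ keeps the sum nonnegative. The summands are then bounded, with conditional means $m(\nu_t)-2\Psi_L(\nu_t)$. So (\ref{eq:slln}) gives $\int(\Psi_L-m/2)\,d\Pi\le0$ for every integer $L$, and monotone convergence gives the same for $\Psi$.

Since $\ell_t\ge0$, (\ref{eq:norm}) also gives $\|w_n\|^2=O(n)$. Apply (\ref{eq:slln}) to $U_t=\ip{w_{t+1}-w_t}{v}$, for $v$ in a countable dense subset of $H$, to get $\int(\eta-\bar p_n)\cdot v(x)\,d\mu\to0$. By richness, every weak limit point of $\eta-\bar p_n$ in $L^2(\mu)$ is zero. So $\bar p_n\to\eta$ weakly, and
\[
\int\Out\,d\Pi_n=\sum_c\int_{\{\eta_c=0\}}(\bar p_n)_c\,d\mu\to0 .
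\]
Thus $\Pi$ is admissible.

Finally, take $U_t=\int|\frac1r\sum_{j<r}p_{t+j}-\eta|^2d\mu$, whose conditional mean is $\Err_r(\nu_t)$. The function $\bar p_n$ is within $2r/n$ of $\frac1n\sum_{t<n}\frac1r\sum_{j<r}p_{t+j}$ everywhere. By convexity, $\int|\bar p_n-\eta|^2d\mu\le\frac1n\sum_{t<n}U_t+O(r/n)$, and (\ref{eq:slln}) gives the last claim.
\end{proof}

\section{Universal consistency of averaged predictions}
\label{sec:main}
The quantity $\Psi$ is the mean inner product of the score with the prediction error, and Lemma \ref{lem:limit} caps it at half the mean squared step. I will split it into a part due to fluctuation in time and a part due to fine oscillation in $x$. The first part turns out to reach the cap on its own, so the second must vanish. This resembles Minty's monotonicity method for nonlinear differential equations \cite{Evans}.

To make the split, fix an ergodic admissible $\Pi$ with $\int\Psi\,d\Pi<\infty$. Let $S(x)=\{c:\eta_c(x)>0\}$, let $V_x$ be the space of vectors that are supported on $S(x)$ and sum to zero, and let $\pi_x$ be the softmax over the classes in $S(x)$. For $v\in H$, let $v[x]$ be the orthogonal projection of $v(x)$ onto $V_x$, so that $\pi_x(z)\oplus v(x)=\pi_x(z+v[x])$. For $z,z'\in V_x$,
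\begin{equation}
\label{eq:pinsker}
(\pi_x(z)-\pi_x(z'))\cdot(z-z')\ge|\pi_x(z)-\pi_x(z')|^2 .
\end{equation}
This is Pinsker's inequality, as the left side is the sum of the two Kullback--Leibler divergences.

Draw $\nu\sim\Pi$ and then $(x,p)\sim\nu$; note that $(\nu,x)$ has law $\Pi\otimes\mu$. Almost surely $p$ vanishes off $S(x)$, by admissibility, and is positive on $S(x)$, because $\int\Psi\,d\Pi<\infty$. So $p=\pi_x(z)$ for a unique $z\in V_x$. Moreover,
\[
-\sum_{y\in S(x)}\eta_y(x)\log p_y\ \ge\ \min_{y\in S(x)}\eta_y(x)\cdot\max_c|z_c| ,
\]
so $\E[\,|z|\mid x]<\infty$ for a.e.\ $x$. Let $f_\nu(x)=\E[z\mid\nu,x]$. Passing from $\nu$ to $\nu\oplus v$ adds $v[x]$ to both $z$ and $f_\nu(x)$. Hence the law of $(x,z-f_\nu(x))$ under $\nu$ does not change along the chain. By ergodicity it equals one fixed measure $\lambda(dx,da)=\mu(dx)\lambda_x(da)$ for $\Pi$-almost every $\nu$. For a.e.\ $x$, the law $\lambda_x$ has a finite first moment and mean zero. It describes the fine oscillation at $x$.

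A \textbf{stationary run} starts from $f_0=f_\nu$ with $\nu\sim\Pi$. It reads i.i.d.\ \textbf{inputs} $\xi_t=(X_t,A_t,Y_t)$, independent of $\nu$, where $(X_t,A_t)\sim\lambda$ and then $Y_t\sim\eta(X_t)$. It sets $D_0=0$ and
\begin{equation}
\label{eq:run}
f_t(x)=f_0(x)+D_t[x],\qquad D_{t+1}=D_t+\Phi_{X_t}\big(e_{Y_t}-\pi_{X_t}(f_t(X_t)+A_t)\big).
\end{equation}
This is Algorithm \ref{alg:profile} with $Q_t=\pi_{X_t}(f_0(X_t)+A_t)$, and almost surely $f_t=f_{\nu\oplus D_t}$ a.e. By Fubini's theorem, for a.e.\ $x$ the sequence $(f_t(x))_t$ is stationary and integrable. Call such $x$ \textbf{good}. Put
\[
G_t(x)=\int\pi_x(f_t(x)+a)\,\lambda_x(da)-\eta(x)\in V_x .
\]
The conditional mean of $D_{t+1}-D_t$ given the past is $-\int\Phi_xG_t(x)\,d\mu$. The vector $v=\E D_1$ has $v[x]=\E f_1(x)-\E f_0(x)=0$ at good $x$, so $\|v\|^2=-\int\E G_0(x)\cdot v[x]\,d\mu=0$. By richness and stationarity,
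\begin{equation}
\label{eq:centered}
\E G_t(x)=0\ \text{ for a.e.\ }x,\qquad \E D_t=0 .
\end{equation}

Let $\kappa(x)=\E[G_0(x)\cdot f_0(x)]$ and $\bar m=\int m\,d\Pi=\E\|D_1\|^2$. Theorem \ref{thm:balance}, proved in Appendix \ref{sec:balance}, states that
\begin{equation}
\label{eq:balance}
\kappa\ge0\ \text{ a.e.}\qquad\text{and}\qquad\int\kappa\,d\mu\ge\bar m/2 .
\end{equation}
This is the main technical step, and it reverses the inequality of Lemma \ref{lem:limit}.

\begin{lemma}
\label{lem:reverse}
Every admissible $\Pi$ satisfies
\[
\int(\Psi-m/2)\,d\Pi\ \ge\ \frac12\limsup_{r\to\infty}\int\Err_r\,d\Pi .
\]
\end{lemma}
\begin{proof}
We may assume $\int\Psi\,d\Pi<\infty$. Since $\Out\ge0$ and $\Psi$ is bounded below, almost every ergodic component of $\Pi$ is admissible and gives $\Psi$ a finite mean. Since $\Err_r\le4$, Fatou's lemma reduces the claim to the components. So let $\Pi$ be ergodic, and take a stationary run.

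Let $q(x,a)=\E\pi_x(f_0(x)+a)$. By Theorem \ref{thm:ergodic}, the time averages of $\pi_x(f_t(x)+a)$ converge to $q$ in mean square as elements of $L^2(\lambda)$. Hence $\int\Err_r\,d\Pi\to\int|q-\eta|^2d\lambda$.

When $p=\pi_x(z)$, the integrand defining $\Psi$ equals $(p-\eta(x))\cdot z$. It is bounded below, so we may integrate over $x$ last. With $z=f_0(x)+a$, this gives
\[
\int\Psi\,d\Pi=\int\Big[\kappa(x)+\int(q(x,a)-\eta(x))\cdot a\,\lambda_x(da)\Big]d\mu .
\]
By (\ref{eq:centered}), $\eta(x)$ is the mean of $q(x,\cdot)$ under $\lambda_x$. So, by (\ref{eq:pinsker}) and Jensen's inequality, the inner integral is
\begin{align*}
&\frac12\iint(q(x,a)-q(x,a'))\cdot(a-a')\,\lambda_x(da)\lambda_x(da')\\
&\quad\ge\frac12\iint|q(x,a)-q(x,a')|^2\lambda_x(da)\lambda_x(da')
\ \ge\ \frac12\int|q(x,a)-\eta(x)|^2\lambda_x(da).
\end{align*}
Integrating over $x$ and using (\ref{eq:balance}) proves the claim.
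\end{proof}

The two inequalities together give the main result, which I state without the normalizations.

\begin{theorem}
\label{thm:main}
Let $(X,Y)$ have any distribution, let $\phi$ be rich with radius at most $R$, and let $0<\gamma\le8/R^2$. Then the output of Algorithm \ref{alg:sgd} has the following properties.
\begin{enumerate}
\item[(i)] $\int|\bar p_n-\eta|^2d\mu\to0$ almost surely.
\item[(ii)] The error probability of the classifier $x\mapsto\arg\max_c\bar p_n(x)_c$ converges almost surely to the Bayes error.
\item[(iii)] The expected log loss $\E[-\log\bar p_n(X)_Y]$ converges to the minimum possible value, $\E h(\eta(X))$.
\end{enumerate}
\end{theorem}
\begin{proof}
Work on the event of Lemma \ref{lem:limit}. By compactness, every subsequence has a further subsequence along which $\Pi_n$ converges to some $\Pi$. Lemmas \ref{lem:limit} and \ref{lem:reverse} give $\int\Err_r\,d\Pi\to0$, and therefore $\int|\bar p_n-\eta|^2d\mu\to0$ along the further subsequence. This proves (i). Part (ii) follows because the excess error is at most $\int|\bar p_n-\eta|\,d\mu$.

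For (iii), let $a_L$ be the maximum of $\int(m/2-\Psi_L)\,d\Pi$ over admissible $\Pi$. These integrals are continuous in $\Pi$, and by Lemma \ref{lem:reverse} they decrease to a nonpositive limit as $L\to\infty$. By compactness, $\lim_La_L\le0$. The function $u\mapsto(-\log u-L)_+$ is convex, so
\[
\E(-\log\bar p_n(X)_Y-L)_+\le\E\int(\Psi-\Psi_L)\,d\Pi_n\le\E\int(m/2-\Psi_L)\,d\Pi_n ,
\]
where the second step takes expectations in (\ref{eq:norm}). The limit points of $\Pi_n$ are almost surely admissible, so by Fatou's lemma the right side has limit superior at most $a_L$. By (i),
\[
\E\min\{L,-\log\bar p_n(X)_Y\}\to\E\min\{L,-\log\eta_Y(X)\}\le\E h(\eta(X)).
\]
Add the two bounds and let $L\to\infty$. No predictor has expected log loss below $\E h(\eta(X))$, so (iii) follows.
\end{proof}

In particular, a Gaussian kernel of any fixed bandwidth with any fixed step size in $(0,4]$ is consistent for every distribution on $\R^d\times C$.

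\section{Conclusion}
Theorem \ref{thm:main} shows that averaging predictions makes constant step size logistic regression universally consistent, as claimed in \cite{BB}, even when the weights have no stationary distribution. The theorem gives no rate, and no rate can hold for all distributions \cite[Theorem 7.2]{DGL}. The bound on the step size is needed only in Lemmas \ref{lem:share} and \ref{lem:first}, and I do not know whether it can be removed. Models with unbounded responses, such as the Poisson regression also considered in \cite{BB}, are not covered.

\appendix

\section{Fluctuations of a stationary run}
\label{sec:balance}
This appendix proves (\ref{eq:balance}) for the stationary run (\ref{eq:run}). If $f_t$ came from a stationary sequence in $H$ with finite second moment, expanding $\E\|f_{t+1}\|^2$ would give (\ref{eq:balance}) with equality. But $f_t$ need not come from $H$ at all. Since $\eta$ may approach the boundary of $\Delta$, we do not even know that $\int\E|f_0|\,d\mu$ is finite.

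The plan is to compare two runs. If $\bar m$ exceeded $2\int\kappa\,d\mu$, then sharing a fraction $\theta$ of the inputs would correlate their displacements to first order in $\theta$. A suitable coupling with the opposite sign would then correlate them negatively, which a one-sided bound rules out.

The map $z\mapsto\int\pi_x(z+a)\lambda_x(da)-\eta(x)$ is the gradient of the convex Lipschitz function
\[
\Lambda_x(z)=\int\log\sum_{c\in S(x)}e^{z_c+a_c}\,\lambda_x(da)-\eta(x)\cdot z .
\]
Call a jointly measurable random function $f'$ a \textbf{copy} if $f'(x)$ has the law of $f_0(x)$ for a.e.\ $x$. It may depend on the run in any way. By convexity, $G_t\cdot(f'-f_t)\le\Lambda_x(f')-\Lambda_x(f_t)$, and the right side has mean zero. So every copy satisfies
\begin{equation}
\label{eq:rearrange}
\E[G_t(x)\cdot f'(x)]\le\kappa(x)\qquad\text{for a.e.\ }x .
\end{equation}
Taking an independent copy and using (\ref{eq:centered}) shows $\kappa\ge0$. There is nothing more to prove if $\int\kappa\,d\mu=\infty$, so assume it is finite. By (\ref{eq:rearrange}) with $f'=f_0$,
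\[
\E\|D_{t+1}\|^2-\E\|D_t\|^2=\bar m-2\int\E[G_t\cdot(f_t-f_0)]\,d\mu\le\bar m ,
\]
and therefore
\begin{equation}
\label{eq:growth}
\E\|D_r\|^2\le\bar m r .
\end{equation}

\begin{lemma}
\label{lem:onesided}
There are numbers $\varepsilon_b\ge0$ with $\varepsilon_b\to0$ such that, for all $t$ and $b$ and every copy $f'$,
\[
\int\sum_{j=t}^{t+b-1}\E[G_j\cdot f']\,d\mu\le b\,\varepsilon_b .
\]
\end{lemma}
\begin{proof}
Let $\alpha_b(x)=\E|\frac1b\sum_{j<b}G_j(x)|$. By Theorem \ref{thm:ergodic} and (\ref{eq:centered}), $\alpha_b\to0$ in $L^1(\mu)$. Use (\ref{eq:rearrange}), or alternatively split according to whether $|f'(x)|\le L$ and use $|G_j|\le2$ and stationarity. This bounds $\frac1b\sum_j\E[G_j(x)\cdot f'(x)]$ by
\[
\varepsilon_b(x)=\min\Big\{\kappa(x),\ \inf_{L\in\mathbb N}\Big(L\alpha_b(x)+2\,\E\big[|f_0(x)|\,\mathbf 1\{|f_0(x)|>L\}\big]\Big)\Big\}.
\]
Since $f_0(x)$ is integrable for a.e.\ $x$, this function tends to zero in $\mu$-measure. It is dominated by $\kappa$, so $\varepsilon_b=\int\varepsilon_b(x)\,d\mu\to0$.
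\end{proof}

A \textbf{pair} consists of two stationary runs, the second marked by primes, for which $\nu$, $\nu'$ and $(\xi,\xi')$ are independent. The input sequences $\xi$ and $\xi'$ may depend on each other arbitrarily. In a pair, $f_0'$ is independent of the first run, so $\E[G_t\cdot f'_0]=0$ a.e.\ by (\ref{eq:centered}). As $G_t(x)\in V_x$ and $D'_s[x]=f'_s(x)-f'_0(x)$, it follows that for all $s$ and $t$,
\begin{equation}
\label{eq:cross}
\E\Big\langle\int\Phi_xG_t(x)\,d\mu,\ D'_s\Big\rangle=\int\E[G_t\cdot f'_s]\,d\mu .
\end{equation}
The same holds with the runs exchanged. The next lemma says that no pair has substantial negative correlation.

\begin{lemma}
\label{lem:nonneg}
As $r\to\infty$, we have $\E\ip{D_r}{D'_r}\ge-o(r)$, uniformly over pairs.
\end{lemma}
\begin{proof}
Write $D_r=M_r-\sum_{t<r}\int\Phi_xG_t(x)\,d\mu$, where $M_r$ is a martingale in the filtration of the first run. By (\ref{eq:cross}) and Lemma \ref{lem:onesided},
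\[
\E\ip{D_r}{D'_r}\ge\E\ip{M_r}{D'_r}-r\varepsilon_r .
\]
Fix $\delta>0$. Almost surely $D_1$ lies in the closed span of the vectors $\Phi_xg$ with $x$ good and $g\in V_x$. By separability and dominated convergence, finitely many of these vectors span a subspace whose orthogonal projection $\pr$ satisfies $\E\|D_1-\pr D_1\|^2\le\delta^2$. By stationarity and orthogonality of martingale increments, $\E\|M_r-\pr M_r\|^2\le\delta^2r$. With (\ref{eq:growth}), this gives
\[
|\E\ip{M_r-\pr M_r}{D'_r}|\le\delta\sqrt{\bar m}\,r .
\]
For each spanning vector, $\ip{D'_r}{\Phi_xg}=g\cdot(f'_r(x)-f'_0(x))$ is bounded in $L^1$ uniformly in $r$. So $\pr D'_r$ has $L^1$ norm $O(1)$. Its $L^2$ norm is $O(r^{1/2})$, so by interpolation its $L^{4/3}$ norm is $O(r^{1/4})$. The finite-dimensional martingale $\pr M_r$ has bounded increments, so by Azuma's inequality its $L^4$ norm is $O(r^{1/2})$. H\"older's inequality gives $|\E\ip{\pr M_r}{D'_r}|=O(r^{3/4})$. These estimates involve only the separate laws of the two runs, and $\delta$ was arbitrary.
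\end{proof}

Now let $r=Nb$, and cut the first $r$ inputs into $N$ consecutive blocks $\zeta_1,\dots,\zeta_N$ of length $b$. Let $\Gamma=\bar m-2\int\kappa\,d\mu$. The goal is $\Gamma\le0$.

\begin{lemma}
\label{lem:share}
Let $J\subseteq\{1,\dots,N\}$. Consider the pair in which $\zeta'_i=\zeta_i$ for $i\in J$, while the other $\zeta'_i$ are drawn afresh. Then $\E\ip{D_r}{D'_r}\ge|J|\,b\,\Gamma-2r\varepsilon_b$.
\end{lemma}
\begin{proof}
Let $K_t=\E\ip{D_t}{D'_t}$. Suppose input $t$ is shared, and let $p,p'$ be the two predictions made on it in (\ref{eq:run}). The input is independent of the past of both runs, and each run has mean squared step $\bar m$. So by (\ref{eq:cross}),
\begin{align*}
K_{t+1}-K_t&=\bar m-\tfrac12\E\|\Phi_{X_t}(p-p')\|^2-\int\E[G_t\cdot f'_t+G'_t\cdot f_t]\,d\mu\\
&=\Gamma-\tfrac12\E\|\Phi_{X_t}(p-p')\|^2+\int\E[(G_t-G'_t)\cdot(f_t-f'_t)]\,d\mu .
\end{align*}
The last integral is at least $\E|p-p'|^2$ by (\ref{eq:pinsker}), and the subtracted term is at most $\E|p-p'|^2$ by (\ref{eq:radius}). So a shared block adds at least $b\Gamma$.

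Suppose instead that the block starting at time $t$ is not shared. Write
\[
K_{t+b}-K_t=\E\ip{D_{t+b}-D_t}{D'_{t+b}}+\E\ip{D'_{t+b}-D'_t}{D_t}.
\]
Each input of this block in either run is independent of the past of that run together with the whole of the other run. So in both terms the steps may be replaced by their conditional means. By (\ref{eq:cross}) and Lemma \ref{lem:onesided}, each term is at least $-b\varepsilon_b$. Summing over blocks proves the lemma.
\end{proof}

Let $Z(\zeta)=\E[D_r\mid\zeta_1,\dots,\zeta_N]$. The runs of a pair are independent given their inputs, so $\E\ip{D_r}{D'_r}=\E\ip{Z(\zeta)}{Z(\zeta')}$. The Hoeffding decomposition \cite[Chapter 8]{OD} writes $Z=\sum_{I\subseteq\{1,\dots,N\}}Z_I$ as an orthogonal sum, where $Z_I$ depends only on the blocks in $I$ and has mean zero in each of them. By (\ref{eq:centered}) and (\ref{eq:growth}),
\begin{equation}
\label{eq:hoeffding}
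Z_\emptyset=0,\qquad Z_{\{i\}}=\E[D_r\mid\zeta_i],\qquad\sum_I\E\|Z_I\|^2\le\bar mr .
\end{equation}

\begin{lemma}
\label{lem:first}
For fixed $b$, we have $\sum_{i=1}^N\E\|Z_{\{i\}}\|^2=o(N)$ as $N\to\infty$.
\end{lemma}
\begin{proof}
First note that a step is nonexpansive, as usual for smooth convex losses \cite{HRS}. Take two runs with the same $f_0$, whose displacements at some time differ by $v$, and give them the same input. If their predictions on it are $p$ and $p'$, then by (\ref{eq:radius}) and (\ref{eq:pinsker}) the new squared distance is
\[
\|v\|^2-2(p-p')\cdot v[X_t]+\|\Phi_{X_t}(p-p')\|^2\le\|v\|^2 .
\]

Fix $\delta>0$. By martingale convergence along finite partitions that generate the Borel sets, the space of blocks has a finite partition into cells of positive probability such that
\[
\E\big\|D_b-\E[D_b\mid\nu,\text{ cell of }\zeta_1]\big\|^2\le\delta .
\]
This partition does not depend on $N$. Let $\tilde Z_I$ be the conditional expectation of $Z_I$ given the cells of all the blocks. Redraw $\zeta_i$ independently within its cell, keep $\nu$ and the other blocks, and mark the resulting run by hats. By stationarity, $\E\|D_{ib}-\hat D_{ib}\|^2\le2\delta$. By nonexpansiveness the same bound holds at time $r$. By Jensen's inequality,
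\begin{equation}
\label{eq:cells}
\E\|Z_{\{i\}}-\tilde Z_{\{i\}}\|^2=\tfrac12\E\|Z_{\{i\}}(\zeta_i)-Z_{\{i\}}(\hat\zeta_i)\|^2\le\tfrac12\E\|D_r-\hat D_r\|^2\le\delta .
\end{equation}

Now let $\theta>0$ be at most the smallest probability of a cell. Draw the $(\zeta_i,\zeta'_i)$ independently over $i$, with density
\[
1+\theta-\theta\sum_{\text{cells }B}\frac{\mathbf 1_B(\zeta_i)\,\mathbf 1_B(\zeta'_i)}{\Pr(B)}
\]
with respect to the law of two independent blocks. This density is nonnegative and has the right marginals, so it defines a pair. If $F$ is a mean-zero function of one block, then $\E[F(\zeta'_i)\mid\zeta_i]=-\theta\,\E[F(\zeta_i)\mid\text{cell of }\zeta_i]$. Applying this in each block gives $\E[Z_I(\zeta')\mid\zeta]=(-\theta)^{|I|}\tilde Z_I(\zeta)$. Also $\tilde Z_I$ is orthogonal to $Z_{I'}$ for $I'\ne I$. So Lemma \ref{lem:nonneg} and (\ref{eq:hoeffding}) give
\[
-o(r)\le\E\ip{D_r}{D'_r}=\sum_I(-\theta)^{|I|}\,\E\|\tilde Z_I\|^2\le-\theta\sum_i\E\|\tilde Z_{\{i\}}\|^2+\theta^2\bar mr .
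\]
Combining this with (\ref{eq:cells}) yields $\limsup_N\frac1N\sum_i\E\|Z_{\{i\}}\|^2\le\theta\bar mb+\delta$. Let $\theta\to0$ and then $\delta\to0$.
\end{proof}

\begin{theorem}
\label{thm:balance}
For every ergodic admissible $\Pi$ with $\int\Psi\,d\Pi<\infty$, we have $\kappa\ge0$ a.e.\ and $\int\kappa\,d\mu\ge\bar m/2$.
\end{theorem}
\begin{proof}
It remains to show $\Gamma\le0$. Fix $0<\theta<1$. In Lemma \ref{lem:share}, put each index into $J$ independently with probability $\theta$. For a given $J$ we have $\E\ip{Z(\zeta)}{Z(\zeta')}=\sum_{I\subseteq J}\E\|Z_I\|^2$. Averaging over $J$ and using (\ref{eq:hoeffding}) gives
\[
r(\theta\Gamma-2\varepsilon_b)\le\sum_I\theta^{|I|}\,\E\|Z_I\|^2\le\theta\sum_i\E\|Z_{\{i\}}\|^2+\theta^2\bar mr .
\]
Divide by $r$ and let $N\to\infty$. By Lemma \ref{lem:first}, $\theta\Gamma-2\varepsilon_b\le\theta^2\bar m$. Letting $b\to\infty$ gives $\Gamma\le\theta\bar m$, and letting $\theta\to0$ gives $\Gamma\le0$.
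\end{proof}

\end{document}
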